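# CONVERSE LIMIT THEOREMS FOR M-ESTIMATION IN SIMPLE LINEAR REGRESSION WITH SMOOTH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis and Wu found the limit law of the *M*-estimate of a slope when the regressor is attracted to a stable law. We prove a converse. Take one regressor $X$, an even convex loss with a unique minimum and square integrable score, and normal, symmetric stable, Student or logistic errors. Then the rescaled estimate has a nondegenerate limit if and only if $|X|$ is attracted to a stable or normal law. The result extends to smooth error densities satisfying conditions on their Fourier transform. We then consider all regressor laws whose density ratio to a given heavy tailed law is uniformly close to 1, with errors of finite Fisher information. Outside a set of first category, any estimate whatever that has limit laws without an atom at zero, for almost every slope, must lose the Davis–Wu rate. For smooth errors the loss can be arbitrarily small, and, outside a set of first category, no procedure consistently estimates the unconditional law of the self-normalized *M*-estimate.

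**1. Introduction.** This paper asks how far the assumption on the regressors can be relaxed in the limit theory of Davis and Wu [6]. The model is

$$Y_i=\beta X_i+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\{X_i\}\overset{\rm iid}{\sim}F$ and $\{Z_i\}\overset{\rm iid}{\sim}G$ are independent. An *M-estimate* $\hat\beta_n$ minimizes $\sum\varrho(Y_i-bX_i)$ over $b$.

Suppose that $F$ is attracted to a stable law of index $\alpha\in(0,2)$, and let $a_n$ be the $1-n^{-1}$ quantile of $|X_1|$. Using the method of Davis et al. [5], it is shown in [6] that $a_n(\hat\beta_n-\beta)$ converges in distribution, under conditions on $\varrho$ and $G$. So does $M_n(\hat\beta_n-\beta)$, where $M_n=\max_{i\le n}|X_i|$, and its law can be estimated by a bootstrap with resample size $m_n\to\infty$, $m_n/n\to0$ (see [7]).

For partial sums, the necessity of a domain of attraction comes from the convolution identity between samples of different sizes. An *M*-estimate satisfies no such identity. It is not even clear that its normalizing constants must vary regularly.

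In Section 2 we prove that they must, when the errors are smooth and satisfy a positivity condition. The tail of $|X_1|$ then varies regularly as well, or $F$ is attracted to the normal law. The statement about the tail excludes a countable set of indices determined by $G$, and this set is empty for the error laws named in the abstract. The idea is that the characteristic function of the estimate, at high frequency, is governed by samples with one very large regressor. To first order it is therefore a linear functional of $F$, which can be inverted.

Section 3 applies this to convex losses, including least squares (LS), least absolute deviation (LAD) and Huber's loss. The outcome is a necessary and sufficient condition for a limit law.

Section 4 concerns arbitrary estimates. For errors with finite Fisher information, none of them combines the rate $a_n$ with a limit law throughout a neighborhood of a heavy tailed $F$, however small the neighborhood. For smooth errors, giving up any factor that tends to infinity is enough to obtain asymptotic normality on the whole neighborhood. Section 5 gives the corresponding negative result for the bootstrap.

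The closest converse theorems known to us concern self-normalized sums. See Giné et al. [8] and Chistyakov and Götze [4] for Student's statistic, and Breiman [2], Mason and Zinn [12] and Pavlenkov [13] for randomly weighted means. Those statistics are explicit ratios and involve no unknown normalizing sequence. Maller [11] treats LS with regressors attracted to the normal law. Our final inversion step follows the treatment of linear filters by Jacobsen et al. [10]. Category arguments were applied to resampling by Putter and van Zwet [14]. Facts about regular variation are taken from [1].

**2. Simple linear regression.** Assume $P(X_1\ne0)>0$, and put

$$\bar F(x)=P(|X_1|>x),\qquad S_n=\sum_{i=1}^nX_i^2,$$

$$Q(\varepsilon)=E\min(\varepsilon^2X_1^2,1),\qquad V(x)=x^2Q(1/x).$$

Both $Q$ and $V$ are nondecreasing. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that a ratio is bounded away from $0$ and $\infty$.

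For $0<\alpha<2$, write $|X|\in\mathscr D(\alpha)$ if $\bar F$ is regularly varying with index $-\alpha$. Write $F\in\mathscr D(\alpha)$ if, in addition, $P(X_1>x)/\bar F(x)$ converges. For $\alpha=2$ both symbols mean $\bar F(x)=o(Q(1/x))$, which is attraction to the normal law.

Let $\varphi$ be the characteristic function of $G$. We use two conditions.

**(G1)** $G$ has a positive density $g$ with three continuous integrable derivatives, and $I=\int g'^2/g<\infty$.

**(G2)** $\int_0^y\xi\operatorname{Re}\varphi(\xi)\,d\xi>0$ for $0<y\le\infty$.

Under (G1), $\varphi(\xi)=O(|\xi|^{-3})$. Hence

$$m(z)=\int_0^\infty\xi^{z-1}\operatorname{Re}\varphi(\xi)\,d\xi,\qquad m_1(z)=\int_0^\infty\xi^{z-1}\operatorname{Im}\varphi(\xi)\,d\xi$$

are analytic for $0<\operatorname{Re}z<3$. Let $\mathscr E(G)$ be the set of $\alpha\in(0,2)$ such that $m$ has a zero on the line $\operatorname{Re}z=\alpha$. Under (G2), $m(2)>0$, so $\mathscr E(G)$ is at most countable.

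Let $\hat\beta_n=b_n(X_1,\dots,X_n;Y_1,\dots,Y_n)$ and $T_n=\hat\beta_n-\beta$. For a fixed design $x\in\mathbf R^n\setminus\{0\}$, put $T(x)=b_n(x;Z_1,\dots,Z_n)$. Only three properties of the estimate are needed:

(a) $b_n(x;y+tx)=b_n(x;y)+t$ for all $y$ and $t$;

(b) the family of all $\|x\|T(x)$, $n\ge1$, $x\neq0$, is tight;

(c) $x_jT(x)-Z_j\to0$ in probability as $\sum_{i\ne j}x_i^2/x_j^2\to0$, uniformly in $n$ and $j$.

Property (c) says that the fitted line passes close to a dominant design point. The event $S_n=0$ has probability tending to 0, and the estimate may be defined arbitrarily there.

**THEOREM 2.1.** *Assume* (G1), (G2) *and* (a)–(c). *Suppose that $c_nT_n\xrightarrow{\mathscr D}U$ for some constants $c_n>0$, with $P(U=0)<1$. Then either $F\in\mathscr D(2)$, or there is an $\alpha\in(0,2)$ for which the following hold.*

(i) *$c_n$ is regularly varying with index $1/\alpha$, and $n\bar F(c_n)\asymp1$.*

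(ii) *If $\alpha\notin\mathscr E(G)$, then $|X|\in\mathscr D(\alpha)$.*

(iii) *If, moreover, $m_1$ has no zero on $\operatorname{Re}z=\alpha$, then $F\in\mathscr D(\alpha)$.*

**Proof.** *Step 1: the order of $c_n$.* By (b) and Proposition A.1 of the Appendix, $W_n=S_n^{1/2}|T_n|$ is bounded away from $0$ and $\infty$ in probability. Since $c_n|T_n|=W_n(S_n/c_n^2)^{-1/2}$, every subsequential limit $S$ of $S_n/c_n^2$ in $[0,\infty]$ satisfies

$$S>0\ \text{ a.s.},\qquad P(S<\infty)=p:=P(U\ne0)>0.$$

Take a subsequence along which $S_n/c_n^2\to S$ and $S_{2n}/c_{2n}^2\to S'$ in distribution, and $c_n^2/c_{2n}^2\to r\in[0,\infty]$. Then $S_{2n}/c_n^2$ converges to the sum of two independent copies of $S$. This sum is positive, and it is finite with probability $p^2$. If $r=0$, then $S'$ has an atom at 0. If $r=\infty$, then $S'=\infty$ a.s. Both are impossible, so $p=p^2$, that is, $p=1$.

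Thus $S_n/c_n^2$ and its reciprocal are tight. It follows that $c_n\to\infty$. Since $S_n\le S_{n+1}\le S_{2n}$, it also follows that $c_{n+1}\asymp c_n$. Taking the first $n$ at which $c_n$ exceeds a given level, we obtain a constant $C_1$ with the following *covering property*: for each $t_0>0$, every small $\varepsilon$ equals $t/c_n$ for some $t\in[t_0/C_1,t_0]$, with $n\to\infty$ as $\varepsilon\to0$.

Put $\delta_n(t)=nQ(t/c_n)$. We have

$$E\min(1,S_n/c_n^2)\le\delta_n(1),\qquad Ee^{-t^2S_n/c_n^2}\le e^{-\delta_n(t)/2},$$

and $t^2\delta_n(1)\le\delta_n(t)\le\delta_n(1)$ for $t\le1$. Therefore, for large $n$ and $0<t\le1$,

$$ct^2\le\delta_n(t)\le C,\qquad\text{and}\qquad\lim_{t\to0}\limsup_{n\to\infty}\delta_n(t)=0. \tag{2.1}$$

By the covering property,

$$\lim_{\lambda\to0}\limsup_{\varepsilon\to0}Q(\lambda\varepsilon)/Q(\varepsilon)=0. \tag{2.2}$$

*Step 2: a linear functional of $F$.* Define $\kappa(u)=\operatorname{Re}\varphi(1/u)$, with $\kappa(0)=0$, and

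$$K(u)=\int_1^\infty\kappa(ru)r^{-3}dr=u^2\int_0^{1/u}\xi\operatorname{Re}\varphi(\xi)\,d\xi.$$

Both functions are continuous on $[0,\infty]$. We have $|\kappa(u)|\le C\min(u^3,1)$ and, by (G2), $K(u)\asymp\min(u^2,1)$.

Let $k(\varepsilon)=E\kappa(\varepsilon|X_1|)$ and $A(\varepsilon)=EK(\varepsilon|X_1|)$. Then

$$A\asymp Q,\qquad |k|\le CQ,\qquad\varepsilon A'(\varepsilon)=2A(\varepsilon)-k(\varepsilon). \tag{2.3}$$

In particular, $\log A$ is a Lipschitz function of $\log\varepsilon$.

Put $\chi_n(\xi)=E[e^{i\xi T_n};S_n>0]$. Proposition A.2 gives

$$|\operatorname{Re}\chi_n(c_n/t)-nk(t/c_n)|\le\delta_n(t)\,\omega(\delta_n(t)), \tag{2.4}$$

where $\omega$ is bounded and nondecreasing, and $\omega(0+)=0$. Also $\operatorname{Re}\chi_n(c_n/t)\to h(t):=E\cos(U/t)$, locally uniformly in $t>0$.

We will use the measures $\nu_\varepsilon(dx)=P(\varepsilon|X_1|\in dx)/A(\varepsilon)$ on $(0,\infty]$. They are vaguely relatively compact, because $\nu_\varepsilon(x,\infty]\le Q(\varepsilon/x)/A(\varepsilon)$.

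*Step 3: the normal case.* Suppose that $\limsup_{x\to\infty}V(x/R)/V(x)=1$ for every $R>1$. Choose $x_j\to\infty$ with $V(\lambda x_j)/V(x_j)\to1$ for all $\lambda\in(0,1)$. Since

$$V(\lambda x)-V(\lambda x/2)\ge\tfrac34\lambda^2x^2\bar F(\lambda x),$$

we get $\bar F(\lambda x_j)=o(Q(1/x_j))$. Choose $n_j$ with $x_j/C_1\le c_{n_j}\le x_j$. By (2.1), $n_j\bar F(\lambda c_{n_j})\to0$ for every $\lambda>0$.

For $t,\lambda\le1$,

$$Q(t\varepsilon)\le t^2Q(\varepsilon)+\bar F(1/\varepsilon),\qquad|k(t\varepsilon)|\le C\big(\lambda Q(\varepsilon)+\bar F(\lambda/\varepsilon)\big).$$

Hence $\limsup_j\delta_{n_j}(t)\le Ct^2$ and $n_jk(t/c_{n_j})\to0$. Now (2.4) shows that $h(t)=o(t^2)$ as $t\to0$.

This is a property of $U$, so it can be used along the whole sequence. By (2.1) and (2.4),

$$\frac{|k(t/c_n)|}{Q(t/c_n)}\le\omega(\delta_n(t))+\frac{|\operatorname{Re}\chi_n(c_n/t)|}{ct^2}.$$

Take the supremum over $t\in[t_0/C_1,t_0]$, let $n\to\infty$, and then let $t_0\to0$. The covering property yields $k(\varepsilon)=o(Q(\varepsilon))$. By (2.3), $A$ is regularly varying at 0 with index 2.

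Let $\nu$ be a vague limit of $\nu_\varepsilon$ as $\varepsilon\to0$. For every $R$,

$$\int\min(x^2,R^2)\,\nu(dx)\le\limsup_{\varepsilon\to0}R^2Q(\varepsilon/R)/A(\varepsilon)\le C,$$

so $\int x^2\nu(dx)<\infty$. The interval $(0,\lambda]$ contributes at most $Cu^3\lambda$ to $\int\kappa(ux)\nu_\varepsilon(dx)$ when $\lambda\le1$. Therefore

$$\int\kappa(ux)\,\nu(dx)=\lim k(u\varepsilon)/A(\varepsilon)=0,\qquad u>0.$$

Integrating against $u^{-3}du$ gives $m(2)\int x^2\nu(dx)=0$. So $\nu=0$, which means that $F\in\mathscr D(2)$.

*Step 4: proof of* (i). In the remaining case there are $R_0>1$ and $\theta<1$ with $V(x/R_0)\le\theta V(x)$ for large $x$. By iteration,

$$\lim_{R\to\infty}\limsup_{\varepsilon\to0}R^{-2}A(R\varepsilon)/A(\varepsilon)=0. \tag{2.5}$$

We have $A(\varepsilon)-R^{-2}A(R\varepsilon)=\int_1^Rk(r\varepsilon)r^{-3}dr$, and $\delta_n(rt)\le r^2\delta_n(t)$ for $r\geq1$. So (2.4) gives

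$$\Big|nA(t/c_n)-\int_1^R\operatorname{Re}\chi_n\Big(\frac{c_n}{rt}\Big)\frac{dr}{r^3}\Big|\le\frac{nA(Rt/c_n)}{R^2}+\delta_n(t)\,\omega(\delta_n(Rt))\log R.$$

Fix $\eta>0$. Choose $R$ by (2.5), and then take $t$ small, using (2.1). The right side is then at most $\eta\,nA(t/c_n)$ for large $n$. The integral on the left converges as $n\to\infty$.

Let $a_*(t)$ and $a^*(t)$ be the lower and upper limits of $nA(t/c_n)$. They are positive and finite, and we have just shown that

$$a^*(t)/a_*(t)\to1\qquad\text{as }t\to0. \tag{2.6}$$

Let $r$ be a limit point of $c_n/c_{n+1}$. Along a subsequence, $A(t/c_{n+1})/A(rt/c_n)\to1$. So the intervals $[a_*(t),a^*(t)]$ and $[a_*(rt),a^*(rt)]$ intersect. By (2.6), $a_*(r^jt)/a_*(t)\to1$ as $t\to0$, for each integer $j$. This contradicts (2.2) unless $r=1$. Hence $c_{n+1}/c_n\to1$.

Consequently, for any fixed $t$, every small $\varepsilon$ is asymptotic to some $t/c_n$. All limit points of $A(\lambda\varepsilon)/A(\varepsilon)$ as $\varepsilon\to0$ therefore lie in

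$$[a_*(\lambda t)/a^*(t),\ a^*(\lambda t)/a_*(t)].$$

Letting $t\to0$ and using (2.6), we see that there is exactly one limit point, and that it is positive and finite. Thus $A$ is regularly varying at 0. Its index $\alpha$ lies in $(0,2)$ by (2.2) and (2.5).

Now $A(t/c_n)\sim t^\alpha A(1/c_n)$, so $a^*(t)/a_*(t)$ does not depend on $t$. By (2.6) it equals 1. Hence $nA(1/c_n)$ has a positive limit, and $c_n$ is regularly varying with index $1/\alpha$.

Finally, for a suitable $R$ and all large $x$,

$$V(x)\le V(Rx)-V(x)\le R^2x^2\bar F(x).$$

So $\bar F(x)\asymp A(1/x)$, and (i) follows.

*Step 5: proof of* (ii) *and* (iii). Any vague limit $\nu$ of $\nu_\varepsilon$ satisfies $\nu(x,\infty]\le Cx^{-\alpha}$. In the limit, $(0,\lambda]$ contributes at most $Cu^2\lambda^{2-\alpha}$ to $\int K(ux)\nu_\varepsilon(dx)$. Hence

$$\int K(ux)\,\nu(dx)=u^\alpha,\qquad u>0.$$

Let $\mu$ be the image of $x^\alpha\nu(dx)$ under $y=\log x$, and put $f(y)=e^{-\alpha y}K(e^y)$. Then $\mu[y,y+1]$ is bounded in $y$, and $\int f(y+v)\mu(dy)=1$ for all $v$. Moreover,

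$$\int f(y)e^{-i\tau y}dy=\frac{m(\alpha+i\tau)}{2-\alpha-i\tau}\ne0 .$$

By Wiener's theorem, the translates of an integrable function with zero-free Fourier transform annihilate no nonzero element of $L^\infty$. Apply this to the convolution of $\mu(dy)-dy/\!\int\! f$ with any continuous function of compact support. It follows that $\mu(dy)=dy/\!\int\! f$.

Thus $\nu$ is unique, and $\bar F(x/\varepsilon)/A(\varepsilon)\to cx^{-\alpha}$. This proves (ii).

For (iii), let $\kappa_1(u)=\operatorname{Im}\varphi(1/u)$, an odd function, and let $k_1(\varepsilon)=E\kappa_1(\varepsilon X_1)$. By the imaginary part of Proposition A.2, the limit points of $k_1(t/c_n)/A(t/c_n)$ lie in an interval whose length tends to 0 with $t$. The function $\kappa_1(u)/\min(u^2,1)$ is uniformly continuous in $\log u$ for $u>0$. Hence $k_1(\varepsilon')-k_1(\varepsilon)=o(A(\varepsilon))$ when $\varepsilon'\sim\varepsilon$. It follows that $k_1(\varepsilon)/A(\varepsilon)$ has a limit $\ell$ as $\varepsilon\to0$.

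Every vague limit $\nu_+$ of $P(\varepsilon X_1\in dx)/A(\varepsilon)$ on $(0,\infty]$ then satisfies

$$\int\kappa_1(ux)(2\nu_+-\nu)(dx)=\ell u^\alpha .$$

Repeat the preceding argument with $f(y)=e^{-\alpha y}\kappa_1(e^y)$, whose Fourier transform is $m_1(\alpha+i\tau)$. It identifies $\nu_+$ as a fixed multiple of $\nu$. ∎

**Remark 2.1.** Under (G1), condition (G2) holds if $\operatorname{Re}\varphi\ge0$. It also holds if $|Z_1|$ has a nonincreasing density. In that case Khintchine's representation gives $\operatorname{Re}\varphi(\xi)=E[\sin(\xi R)/(\xi R)]$ for some $R>0$ with a density, and the integral in (G2) equals $E[(1-\cos yR)/R^2]$.

The following laws satisfy (G1) and (G2). In each case the formula for $m$ shows that $\mathscr E(G)$ is empty.

| Law | $m(z)$ |
|---|---|
| symmetric stable, $0<\gamma\le2$ (including normal and Cauchy) | $\Gamma(z/\gamma)/\gamma$ |
| Student, $d$ degrees of freedom | $\frac12(4/d)^{z/2}\,\Gamma(z/2)\,\Gamma((d+z)/2)/\Gamma(d/2)$ |
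| logistic | $2\pi^{-z}(1-2^{-z-1})\,\Gamma(z+1)\,\zeta(z+1)$ |

Part (iii) applies, for example, to $\varphi(\xi)=\exp(-e^{i\theta}\xi^\gamma)$, $\xi>0$, with $\gamma<2$ and $\theta\neq0$ small. Here $m$ and $m_1$ equal $\Gamma(z/\gamma)/\gamma$ multiplied by $\cos(\theta z/\gamma)$ and $-\sin(\theta z/\gamma)$, respectively.

**Remark 2.2.** We do not know whether the restriction $\alpha\notin\mathscr E(G)$ can be removed from (ii). For linear filters, the analogous condition is necessary ([10], Theorem 2.3).

**3. Convex loss functions.** Let $\varrho$ be convex, with right derivative $\psi$, and assume:

**(L)** $z\psi(z)>0$ for $z\ne0$, $E\psi(Z_1)=0$, and $E\psi(Z_1+a)^2<\infty$ for all $a$.

If the minimizer is not unique, $\hat\beta_n$ is the midpoint of the interval of minimizers. Condition (L) covers LAD with median zero errors, Huber's loss with symmetric errors, and LS with centered errors of finite variance. It asks for more moments of $\psi(Z_1)$ than [6] does, but for no continuity of $\psi$.

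**THEOREM 3.1.** *Assume* (G1), (G2), (L), *and that $\mathscr E(G)$ is empty. Consider the statement that $c_n(\hat\beta_n-\beta)$ has a nondegenerate limit law for some constants $c_n>0$.*

(i) *If $G$ is symmetric and $\varrho$ is even, it holds if and only if $|X|\in\mathscr D(\alpha)$ for some $\alpha\in(0,2]$.*

(ii) *If $m_1$ has no zero in $0<\operatorname{Re}z<2$, it holds if and only if $F\in\mathscr D(\alpha)$ for some $\alpha\in(0,2]$.*

**Proof.** Proposition A.3 verifies (a)–(c), so necessity follows from Theorem 2.1.

For sufficiency in case (i), note that changing the signs of both $X_i$ and $Z_i$ leaves the objective function unchanged. We may therefore replace $X_i$ by $|X_i|$, and assume in both cases that $F\in\mathscr D(\alpha)$. Now apply Proposition A.4. For $\alpha<2$, its hypothesis holds with $c_n=a_n$ by Karamata's theorem. For $\alpha=2$, it holds with $c_n$ defined by $nQ(1/c_n)=1$. ∎

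**Remark 3.1.** Up to scale, the limit is normal if $\alpha=2$. Otherwise it depends on $F$ only through $\alpha$ and the tail balance. So, for the losses treated both here and in [6], the laws found in [6] and the normal law are the only possible limits.

For example, take normal errors, and let $X_1$ have density proportional to $x^{-\alpha-1}(1+\eta\sin\log x)$ on $[1,\infty)$, with $0<\alpha<2$ and $0<\eta<1$. Then no normalization gives a nondegenerate limit for the LS, LAD or Huber estimate, however small $\eta$ is. The same holds for every regressor with a slowly varying tail.

**4. Arbitrary estimates.** One might hope that a different estimate would escape Theorem 3.1. Fix $F_0\in\mathscr D(\alpha)$ with $0<\alpha<2$, its constants $a_n$, and $\eta\in(0,1)$. Let

$$\mathscr W=\{w:\ 1-\eta\le w\le1+\eta\},\qquad dF_w=w\,dF_0\Big/\!\int w\,dF_0 .$$

With the $L^1(F_0)$ distance, $\mathscr W$ is a complete metric space. By Baire's theorem, a subset of first category has a dense complement. We write $P_{w,\beta}$ for the law of the data under $F_w$ and $\beta$.

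Comparison of Laplace transforms with those under $F_0$ shows that $S_n/a_n^2$ and its reciprocal are asymptotically tight, uniformly in $w$. By (b), the *M*-estimates of Section 3 therefore have rate $a_n$ throughout $\mathscr W$. In the next theorem the estimate is arbitrary, and it may use knowledge of $G$ and $F_0$.

**THEOREM 4.1.** *Suppose that $G$ has an absolutely continuous density with finite Fisher information $I$. For every sequence of estimates $\hat\beta_n$ there is a set $\mathscr N\subset\mathscr W$ of first category with the following property. Let $w\notin\mathscr N$. Suppose that, for almost every $\beta\in[0,1]$, there are constants $c_n=c_n(w,\beta)>0$ such that $c_n(\hat\beta_n-\beta)$ converges under $P_{w,\beta}$ to a law without an atom at zero. Then*

$$\int_0^1P_{w,\beta}\big(a_n|\hat\beta_n-\beta|\le x\big)\,d\beta\to0\qquad\text{for every }x>0. \tag{4.1}$$

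*In particular, no estimate has both such a limit law and the rate $a_n$ for all $w\in\mathscr W$ and $\beta\in[0,1]$.*

The proof changes $F_w$ on a set $B_n\subset\{|x|>ca_n\}$ with $nF_0(B_n)\asymp1$. For $0<\delta<1$ and $|\theta|\le\delta\eta/2$, put

$$w_n^{\delta,\theta}=w\ \text{ off }B_n,\qquad w_n^{\delta,\theta}=(1+\theta)\big(w+\delta(1-w)\big)\ \text{ on }B_n. \tag{4.2}$$

These functions lie in $\mathscr W$ and converge to $w$. Let $N_n$ be the number of regressors in $B_n$. Three facts follow directly from (4.2).

(P1) Given $N_n=k$, the law of the data does not depend on $\theta$. Given $N_n=0$, it is the same as under $w$.

(P2) Along a subsequence on which $nF_{w_n^{\delta,0}}(B_n)\to s_\delta\in(0,\infty)$, the count $N_n$ is asymptotically Poisson with mean $(1+\theta)s_\delta$.

(P3) The laws of the data under $w$ and $w_n^{\delta,0}$ differ by at most $C\delta\,nF_0(B_n)$ in total variation.

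**Proof of Theorem 4.1.** Write $T_n=\hat\beta_n-\beta$, and set $0^{i\tau}=0$. For rational $\tau$, let $f_n^\tau(w)\in L^1[0,1]$ be the function

$$\beta\mapsto\big|E_{w,\beta}|T_n|^{i\tau}\big|.$$

It is continuous in $w$, and it is unchanged when $T_n$ is rescaled. Let $\mathscr N$ be the union over rational $\tau$ of the exceptional sets that Proposition A.5 assigns to $\{f_n^\tau\}$.

Fix $w\notin\mathscr N$ as in the theorem, with limit variables $U_\beta$. Then $f_n^\tau(w)$ converges in $L^1$ to the function $\beta\mapsto|E|U_\beta|^{i\tau}|$. By Proposition A.5, so does $f_n^\tau(w_n^{\delta,\theta})$.

Take $B_n=\{|x|>\sigma a_n\}$ with $\sigma>0$ fixed. Any subsequence has a further one along which, for all rational $\delta,\theta,\tau$, this convergence holds for almost every $\beta$ and (P2) applies. Work along it, and fix such a $\beta$.

We first show that

$$\text{given }N_n=0,\qquad c_n|T_n|\xrightarrow{\mathscr D}|U_\beta|. \tag{4.3}$$

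Fix rational $\tau$ and $\delta$, and put $p_{n,k}=E[(c_n|T_n|)^{i\tau}\mid N_n=k]$ under $w_n^{\delta,\theta}$. By (P1), this does not depend on $\theta$, and $p_{n,0}$ does not depend on $\delta$ either.

Let $p_0$ be any limit point of $p_{n,0}$. Pass to a subsequence giving this limit, along which $p_{n,k}\to p_k$ for every $k$. By (P2), the expectation of $(c_n|T_n|)^{i\tau}$ under $w_n^{\delta,\theta}$ converges to $\Pi((1+\theta)s_\delta)$, where

$$\Pi(s)=e^{-s}\sum_{k\ge0}p_ks^k/k!\,.$$

This limit has modulus $|E|U_\beta|^{i\tau}|$ for every rational $\theta$, so $|\Pi|$ is constant on an interval. Proposition A.6 shows that all the $p_k$ are equal. Hence $\Pi(s_\delta)=p_0$, and (P3) gives

$$\big|p_0-E|U_\beta|^{i\tau}\big|\le C\sigma^{-\alpha}\delta.$$

Since $\delta$ is arbitrary, $p_{n,0}\to E|U_\beta|^{i\tau}$. The conditional laws of $\log(c_n|T_n|)$ are asymptotically tight, because $P(N_n=0)$ is bounded away from zero. This proves (4.3).

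The conditional and unconditional laws of $\log(c_n|T_n|)$ thus have the same limit. Their Lévy distance is translation invariant and tends to 0. Therefore

$$P_{w,\beta}(a_n|T_n|\le x)\le\pi_n(\beta)+o(1),\qquad\pi_n(\beta):=P_{w,\beta}(a_n|T_n|\le2x\mid N_n=0). \tag{4.4}$$

It remains to bound $\int_0^1\pi_n$. Let $J$ be a positive integer and $h=5x/a_n$. The events $\{|\hat\beta_n-\beta-jh|\le2x/a_n\}$, $j=1,\dots,J$, are disjoint. Given the design, the laws of the data at $\beta$ and $\beta+jh$ differ by at most $jh(IS_n)^{1/2}$ in total variation. Hence

$$\sum_{j=1}^J\pi_n(\beta+jh)\le1+J^2h\big(I\,E[S_n\mid N_n=0]\big)^{1/2}.$$

By Karamata's theorem, $E[S_n\mid N_n=0]\le Ca_n^2\sigma^{2-\alpha}$ for large $n$, with $C$ independent of $\sigma$. Integrating over $\beta$, we obtain

$$\limsup_{n\to\infty}\int_0^1\pi_n(\beta)\,d\beta\le J^{-1}+CxJ\sigma^{1-\alpha/2}.$$

By (4.4) and dominated convergence, every limit point of the integral in (4.1) obeys the same bound. Let $\sigma\to0$ and then $J\to\infty$. ∎

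The conclusion (4.1) cannot be strengthened to any prescribed loss of rate. The construction uses tail trimming, a known way to restore normality (compare Hill [9]).

**THEOREM 4.2.** *Assume* (G1) *and* (L). *Let $r_n\to\infty$ arbitrarily slowly, with $d_n=a_n/r_n\to\infty$. Let $\tilde\beta_n$ be the M-estimate based on the observations with $|X_i|\le d_n$. For every $w\in\mathscr W$ and every $\beta$, $c_n(\tilde\beta_n-\beta)$ has a nondegenerate normal limit, where*

$$c_n^2=nE_w[X_1^2;\,|X_1|\le d_n]\qquad\text{and}\qquad c_nr_n/a_n\to\infty.$$

**Proof.** By Karamata's theorem, $c_n^2/d_n^2\asymp n\bar F_0(d_n)\to\infty$. Discarding an observation has the same effect as replacing its regressor by 0. For the modified regressors, the measures $\Lambda_n$ of Proposition A.4 eventually have mass 1, and they are carried by $[-d_n/c_n,d_n/c_n]$. So they converge to the unit mass at 0. ∎

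**5. Bootstrapping the M-estimate.** Random normalization does not remove the difficulty. Let $H_n(w)$ be the law of $M_n(\hat\beta_n-\beta)$ under $F_w$, and let $d$ be the bounded Lipschitz metric.

**THEOREM 5.1.** *Assume* (G1), (a) *and* (b), *and fix $\beta$.*

(i) *The set of $w\in\mathscr W$ for which $H_n(w)$ converges weakly is of first category.*

(ii) *For any estimates $\hat H_n$ computed from the data, the set of $w\in\mathscr W$ for which $d(\hat H_n,H_n(w))\to0$ in $P_{w,\beta}$-probability is of first category.*

**Proof.** Use (4.2) with $B_n=\{a_n<|x|\le2a_n\}$ and $\delta=1/2$, and write $w_n^\theta$ for $w_n^{1/2,\theta}$. We claim that there is no $w$ for which

$$d\big(H_n(w_n^\theta),H_n(w_n^0)\big)\to0\qquad\text{for all }|\theta|\le\eta/4. \tag{5.1}$$

Suppose there is. Pass to a subsequence along which (P2) applies and all the limits

$$p_k=\lim E[\min(M_n|T_n|,1)\mid N_n=k]$$

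exist. By (P1), (P2) and Proposition A.6, the $p_k$ are equal.

Recall that $M_n|T_n|=W_nM_n/S_n^{1/2}$. Given any nonzero design, $W_n$ is bounded away from $0$ and $\infty$ in probability, uniformly in the design. Given $N_n=k$, we have $S_n\ge ka_n^2$, while $M_n/a_n$ is asymptotically tight uniformly in $k$. So $p_k\to0$ as $k\to\infty$. Given $N_n=1$, we have $M_n>a_n$, and $S_n/a_n^2$ is tight. So $p_1>0$. This contradiction proves the claim.

Apply Proposition A.5 to $f_n=H_n$. If $H_n(w)$ converged at a nonexceptional $w$, then (5.1) would hold. This proves (i).

For (ii), apply the proposition to the continuous functions $f_n(w)=E_{w,\beta}\,d(\hat H_n,H_n(w))$. Suppose that $f_n(w)\to0$ at a nonexceptional $w$. Then, for each $\theta$,

$$d(\hat H_n,H_n(w_n^\theta))\to0\quad\text{in probability under }w_n^\theta .$$

The likelihood ratio of $w_n^\theta$ to $w_n^0$ is $(1+\theta)^{N_n}$ times a constant bounded away from $0$ and $\infty$. The two sequences of laws are therefore mutually contiguous, and the convergence also holds under $w_n^0$. The triangle inequality gives (5.1), which is impossible. ∎

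**Remark 5.1.** Part (ii) covers the bootstrap of [6] and [7] with any resample size, including a data-dependent one. It concerns the unconditional law, and does not rule out inference conditional on the design, as studied by Cavaliere and Georgiev [3].

## APPENDIX

We collect here the auxiliary results used above.

**PROPOSITION A.1.** *Under* (G1) *and* (a),

$$|Ee^{i\xi T(x)}|\le C(\|x\|/|\xi|)^3,$$

*where $C$ depends only on $G$. Consequently $\|x\|T(x)$ has a density bounded by a constant depending only on $G$.*

**Proof.** Let $p(y)=\prod g(y_i)$. By (a),

$$e^{i\xi t}Ee^{i\xi T(x)}=\int e^{i\xi b_n(x;y)}p(y-tx)\,dy.$$

Differentiating three times at $t=0$ gives $|\xi|^3|Ee^{i\xi T(x)}|\le\|\partial_x^3p\|_1$, where $\partial_x$ is the derivative in the direction $x$. With $\ell=g'/g$,

$$\frac{\partial_x^3p}{p}=\sum_ix_i^3\frac{g'''}{g}(y_i)+3\sum_ix_i^2\frac{g''}{g}(y_i)\sum_{j\ne i}x_j\ell(y_j)+6\sum_{i<j<k}x_ix_jx_k\,\ell(y_i)\ell(y_j)\ell(y_k).$$

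Under $p$, the $\ell(y_i)$ are independent with mean 0 and variance $I$. The three terms thus have $L^1(p)$ norms at most $\|x\|^3$ times $\|g'''\|_1$, $3\|g''\|_1I^{1/2}$ and $(6I^3)^{1/2}$, respectively. The density bound follows by Fourier inversion. ∎

**PROPOSITION A.2.** *Under* (G1), (a) *and* (c), *there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $F$, $n$ and $\varepsilon>0$,*

$$\big|\chi_n(1/\varepsilon)-nE\varphi\big(1/(\varepsilon X_1)\big)\big|\le\delta\,\omega(\delta),\qquad\delta=nQ(\varepsilon).$$

*Here $\varphi(1/0)$ is read as $0$.*

**Proof.** Fix $x\ne0$. Put $u_i=\varepsilon x_i$, $q_i=\min(u_i^2,1)$, $q=\sum q_i$ and

$$D=Ee^{iT(x)/\varepsilon}-\sum_i\varphi(1/u_i).$$

For $x=0$ put $D=0$. Proposition A.1 and the bound $|\varphi(1/u_i)|\le Cq_i^{3/2}$ give $|D|\le C_0\min(q,q^{3/2})$.

We show that for each $\eta>0$ there is a constant $C_\eta$ with

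$$|D|\le\eta q+C_\eta\sum_{i\ne j}q_iq_j. \tag{A.1}$$

This is clear if $q\le q_*:=(\eta/C_0)^2$. Otherwise, relabel so that $q_1$ is the largest term, and put $v=q-q_1$. Let $v_*<\min(1,q_*/2)$ be a constant to be chosen.

If $v\ge v_*$, then $\sum_{i\ne j}q_iq_j\ge qv_*$, and (A.1) holds with $C_\eta=C_0/v_*$.

If $v<v_*$, then $u_1^2\ge q_*/2$ and $\sum_{i\ge2}u_i^2=v$. Since $T(x)/\varepsilon=x_1T(x)/u_1$,

$$|D|\le E\min\big(2,\,|x_1T(x)-Z_1|/|u_1|\big)+Cv.$$

By (c), this is at most $\eta q_*\le\eta q$ when $v_*$ is small enough. This proves (A.1).

Averaging over the design bounds the quantity in the proposition by both $C_0\delta$ and $\eta\delta+C_\eta\delta^2$. Take $\omega(\delta)=\min\{C_0,\inf_\eta(\eta+C_\eta\delta)\}$. ∎

**PROPOSITION A.3.** *Under* (G1) *and* (L), *the M-estimate satisfies* (a)–(c).

**Proof.** Property (a) is immediate, and $T(sx)=T(x)/s$ for $s\neq0$. The score $L(t)=\sum x_i\psi(Z_i-tx_i)$ has nonincreasing summands, and convexity gives

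$$L(t)<0\ \Rightarrow\ T(x)\le t,\qquad L(t)>0\ \Rightarrow\ T(x)\ge t. \tag{A.2}$$

Put $\Psi(a)=-E\psi(Z_1-a)$. By the Cauchy–Schwarz inequality and dominated convergence, $\Psi$ has the continuous derivative $-\int\psi(z-a)g'(z)\,dz$. Also $\Psi(a)=\int\!\int_y^{y+a}g(z)\,dz\,d\psi(y)$, and $g>0$. Hence

$$c\le\Psi(a)/a\le C,\qquad E\psi(Z_1-a)^2\le C\qquad(0<|a|\le1). \tag{A.3}$$

For (b), take $\|x\|=1$, $\delta\in(0,1/2)$ and $t\ge1/\delta$. Call $x_i$ large if $|x_i|>\delta$, and let $c_*=\min(\psi(1),-\psi(-1))$. Outside an event of probability at most $\delta^{-2}P(|Z_1|>t\delta-1)$, every large term of $L(t)$ is at most $-c_*|x_i|$.

The sum of the other terms is at most its value $L'$ at $t=1/\delta$. Let $v$ be the sum of their $x_i^2$. By (A.3), $L'$ has mean at most $-cv/\delta$ and variance at most $Cv$.

If $v\ge\delta$, Chebyshev's inequality gives $P(L'\ge0)\le C\delta$. If $v<\delta$, the large $|x_i|$ sum to at least $1/2$, and $P(L'\ge c_*/2)\le C\delta$. In both cases

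$$P(T(x)>t)\le\delta^{-2}P(|Z_1|>t\delta-1)+C\delta.$$

Replacing $x$ by $-x$ handles the lower tail. This proves (b).

For (c), take $x_j=1$ and $v=\sum_{i\ne j}x_i^2$. Let $L_j$ be the score without its $j$th term. Fix $B>1$ and $\eta\in(0,1)$. On the event $|Z_j|\le B-1$,

$$L(Z_j+\eta)\le\psi(-\eta)+L_j(-B),\qquad L(Z_j-\eta)\ge\psi(\eta)+L_j(B).$$

By (A.3), the variables $L_j(\pm B)$ have means $O(Bv)$ and variances $O(v)$ as $v\to0$. So (A.2) gives $|T(x)-Z_j|\le\eta$ outside an event of probability $P(|Z_1|>B-1)+o(1)$. ∎

**PROPOSITION A.4.** *Assume* (G1) *and* (L), *and allow $F$ to depend on $n$. Suppose that*

$$\Lambda_n(du)=n\min(u^2,1)\,P(X_1/c_n\in du)$$

*converges weakly on $\mathbf R$ to a nonzero measure $\Lambda$ of one of two kinds: a point mass at $0$, or a measure with density $\min(u^2,1)|u|^{-\alpha-1}$ times a constant on each half-line, where $0<\alpha<2$. Then $c_nT_n$ converges to a continuous law depending only on $\Lambda$, $\varrho$ and $G$. This law is normal in the first case.*

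**Proof.** Put $u_i=X_i/c_n$ and $L_n(t)=\sum u_i\psi(Z_i-tu_i)$. The function

$$f(u)=\big(1-Ee^{i\theta u\psi(Z_1-tu)}\big)\big/\min(u^2,1)$$

is bounded and continuous, with $f(0)=i\theta t\Psi'(0)+\theta^2E\psi(Z_1)^2/2$. Hence $Ee^{i\theta L_n(t)}\to\exp(-\int f\,d\Lambda)$.

In the first case the limit is a normal law, with mean $-t\Psi'(0)\Lambda(\mathbf R)$ and variance $\Lambda(\mathbf R)E\psi(Z_1)^2$. In the second it is infinitely divisible with infinite Lévy measure, and such laws are continuous ([15], Theorem 27.4). So $P(L_n(t)<0)$ and $P(L_n(t)\le0)$ have a common limit $H(t)$. By (A.2), $P(c_nT_n\le t)\to H(t)$ at the continuity points of $H$. In the first case $H$ is a normal distribution function.

In both cases, Laplace transforms show that $S_n/c_n^2$ converges in distribution to a positive finite variable. Property (b) then gives tightness of $c_nT_n$, and Proposition A.1 excludes atoms in the limit. ∎

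The next result is the classical category argument of Osgood and Baire.

**PROPOSITION A.5.** *Let $f_n$ be continuous maps from $\mathscr W$ into a metric space. There is a set of first category outside which the following holds: if $f_n(w)$ converges and $w_n\to w$, then $f_n(w_n)$ has the same limit.*

**Proof.** The sets

$$E_{k,N}=\{w:\ d(f_n(w),f_{n'}(w))\le1/k\ \text{ for all }n,n'\ge N\}$$

are closed, so their boundaries are nowhere dense. Remove all these boundaries. If $f_n(w)$ converges at a remaining point $w$, then for each $k$ this point is interior to some $E_{k,N}$. For large $n$,

$$d(f_n(w_n),f_n(w))\le2/k+d(f_N(w_n),f_N(w)),$$

and the last term tends to 0. ∎

**PROPOSITION A.6.** *Let $\{p_k\}$ be a bounded complex sequence. If $\Pi(s)=e^{-s}\sum p_ks^k/k!$ has constant modulus on a real interval, then all the $p_k$ are equal.*

**Proof.** The entire function $\Pi(s)\overline{\Pi(\bar s)}$ is constant. If the constant is 0, then $\Pi\equiv0$. Otherwise $\Pi$ is of exponential type and has no zeros, so $\Pi(s)=p_0e^{bs}$ by Hadamard's theorem. Constant modulus on the real line forces $b$ to be purely imaginary. Then $p_k=p_0(1+b)^k$, which is bounded only if $b=0$. ∎
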